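# Parameter Expansion Accelerates EM and Gibbs Sampling for Logistic Regression Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter expansion adds a redundant scale parameter to the EM algorithm or to a Gibbs sampler. It is known to do no harm and often helps greatly, but the existing guarantees do not say by how much. We determine the gain for logistic regression with Pólya–Gamma augmentation, for $n$ random observations, $d$ features and signal strength $R$. Once $n\gtrsim Rd$, EM has local rate $1-\Theta(R^{-2})$ and needs $\Omega(R^2)$ iterations from the origin. Its parameter-expanded version converges from every initial value at the linear rate $1-\Theta(1/\log R)$. Once $n\gtrsim Rd\log^2R$, one scalar rescaling move per iteration lowers the worst-case mixing time of the Pólya–Gamma sampler from $\Omega(R^2)$ to $O(\log R\,\log n)$. The constants do not depend on the dimension. The mechanism is the one Cai, Li and Shen identified for batch normalization: a free scale parameter deflates the Hessian along the solution.

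## 1. Introduction

The EM algorithm and the data augmentation Gibbs sampler are standard tools for fitting probabilistic models. They need no step size, but they can be very slow. A classical remedy is parameter expansion (Liu et al., 1998; Liu & Wu, 1999; Meng & van Dyk, 1999), in which a redundant parameter, usually a scale, is updated at every iteration.

The theory of this remedy consists mostly of comparison theorems, which state that the expanded algorithm is at least as fast as the original. This leaves the practical question open. How many iterations can one scalar save, and does the saving persist in high dimension and far from the solution?

Cai et al. (2019) answered the corresponding question for batch normalization (BN) on least squares. They showed that the scale parameter of BN replaces the Hessian by a matrix from which the direction of the solution has been removed. The gain can be large when that direction is an isolated slow mode. We show that logistic regression with a strong signal $R$ has exactly this structure, and that a nonlinear form of the deflation holds on the whole parameter space. We obtain three results.

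1. The parameter-expanded algorithm PX-ECME reduces the excess loss by a factor $1-c/\log R$ per iteration, from any initial value.
2. This rate is sharp. In contrast, EM has local rate $1-\Theta(R^{-2})$ and needs $\Omega(R^2)$ iterations from the origin.
3. The same rescaling lowers the mixing time of the Pólya–Gamma sampler from $\Omega(R^2)$ to $O(\log R\,\log n)$, uniformly over starting points.

### 1.1 Related Work

The EM algorithm studied here is the bound optimization method of Jaakkola & Jordan (2000). Its EM interpretation is due to Scott & Sun (2013); see also Durante & Rigon (2019). The closest work is Henderson & Ouyang (2023), who introduced PX-ECME and demonstrated its speed numerically. To our knowledge, the guarantees for this method, as for PX-EM (Liu et al., 1998), are monotonicity, convergence, and a local rate no worse than that of EM. We prove a global rate, matching local bounds, and an exponential separation.

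The Pólya–Gamma sampler is due to Polson et al. (2013). Choi & Hobert (2013) proved that it is uniformly ergodic, and Lee & Zhang (2024) gave mixing bounds polynomial in $n$ and $d$. Our rescaling move is an instance of the generalized Gibbs step of Liu & Sabatti (2000). General comparison results for expanded samplers are given by Hobert & Marchev (2008) and surveyed by Roy et al. (2024). They do not give the order of the improvement.

Two ingredients of our proofs have close precedents. The anisotropy of the logistic Hessian near the true parameter is central to Chardon et al. (2024). They also show, following Candès & Sur (2020), that $n\asymp Rd$ is the threshold for the maximum likelihood estimator to exist under Gaussian design. Our use of transport to contract entropy follows Ascolani et al. (2024) and Ascolani & Zanella (2025). We apply it to the direction of the parameter, which avoids the poor conditioning of the full problem.

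### 1.2 Organization

Section 2 defines the algorithms and the data model. Section 3 states the results and explains them, and Section 4 concludes. The appendices contain the complete proofs.

## 2. Background

### 2.1 Logistic Regression and Pólya–Gamma Augmentation

We write $|v|$ for the Euclidean norm and $\|v\|_M^2=v^TMv$. Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and a prior precision $Q\succeq0$, let
$$U(\beta)=\sum_{i=1}^n\ell(y_ix_i^T\beta)+\tfrac12\beta^TQ\beta,\qquad \ell(s)=\log(1+e^{-s}).$$
Its gradient is $g$, its Hessian is $H$, and its minimizer is $\hat\beta$. The excess loss is $F=U-U(\hat\beta)$, and the posterior is $\pi\propto e^{-U}$.

Let $p_0$ be the density on $(0,\infty)$ with $\int e^{-\omega s^2/2}p_0(\omega)\,d\omega=1/\cosh(s/2)$. Put $z=\frac12\sum_iy_ix_i$ and $A_\omega=\sum_i\omega_ix_ix_i^T+Q$. Then $\pi$ is the $\beta$-marginal of
$$\pi(\beta,\omega)\propto\exp\big(z^T\beta-\tfrac12\beta^TA_\omega\beta\big)\prod_ip_0(\omega_i).$$
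Given $\beta$, the mean of $A_\omega$ is
$$A(\beta)=\sum_i\varphi(x_i^T\beta)x_ix_i^T+Q,\qquad\varphi(s)=\frac{\tanh(s/2)}{2s},$$
and $g(\beta)=A(\beta)\beta-z$. Averaging $\log\pi(\beta,\omega)-\log\pi(\beta+v,\omega)$ over $\pi(\omega|\beta)$ gives the usual EM identity
$$U(\beta+v)+\mathrm{KL}\big(\pi(\cdot|\beta)\,\|\,\pi(\cdot|\beta+v)\big)=U(\beta)+g(\beta)^Tv+\tfrac12\|v\|_{A(\beta)}^2.\tag{1}$$
In particular $H\preceq A$. The two basic algorithms are as follows.

- **EM** minimizes the right side of (1), so that $\beta\mapsto\beta-A(\beta)^{-1}g(\beta)$.
- **PG**, the Pólya–Gamma sampler, draws $\omega\sim\pi(\cdot|\beta)$ and then $\beta\sim N(A_\omega^{-1}z,A_\omega^{-1})$.

### 2.2 Parameter Expansion

The expanded algorithms treat the length of $\beta$ as a separate parameter.

- **PX-ECME** takes an EM step to $\tilde\beta$ and then moves to $r\tilde\beta$, where $r\in\mathbb R$ minimizes $U(r\tilde\beta)$.
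- **PX-PG** replaces $\beta\ne0$ by $r\beta$, where $r>0$ has density proportional to $r^{d-1}e^{-U(r\beta)}$, and then takes a PG step.

The rescaling in PX-PG draws from $\pi$ conditioned on the direction of $\beta$, so it preserves $\pi$. Both extra steps are one-dimensional convex problems. Once the margins are known, an evaluation along the line costs $O(n)$, whereas forming $A$ costs $O(nd^2)$.

Exact minimization over the scale is what BN does in Cai et al. (2019) when the learning rate of the scale equals one. With $\hat H=H(\hat\beta)$, their deflated Hessian is
$$H^*=\hat H-\frac{\hat H\hat\beta\hat\beta^T\hat H}{\hat\beta^T\hat H\hat\beta}.\tag{2}$$

### 2.3 The Data Model

The data are i.i.d. with $P(y=1|x)=1/(1+e^{-x^T\beta^*})$. All four algorithms are equivariant under invertible linear changes of coordinates, so we take $\beta^*=Re_1$. Write $x=(t,w)$ and $\beta=(a,b)$, with $t,a\in\mathbb R$. We assume the following for some $K\ge2$.

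- **(A1)** $E\,e^{(v^Tx)^2/K^2}\le2$ for all unit vectors $v$.
- **(A2)** $E[e^{(p^Tw)^2/K^2}\psi(t)]\le K\int\psi$ for all unit vectors $p$ and all measurable $\psi\ge0$.
- **(A3)** For all unit vectors $p,q$ there is a sign $\varsigma=\varsigma(p,q)$ such that, for every interval $J\subset[-1/K,1/K]$,
$$P\big(t\in J,\ \ \varsigma p^Tw\in[1/K,K],\ \ |q^Tw|\in[1/K,K]\big)\ge|J|/K.$$

These conditions ask for light tails and a non-degenerate design near the decision boundary. They hold with a universal $K$ for centered Gaussian features with any nonsingular covariance, where $R$ is the standard deviation of $x^T\beta^*$. An intercept of size at most $R$ is also allowed. In that case $t\sim N(\mu,1)$ with $|\mu|\le1$, and $w$ is independent of $t$ and consists of a constant coordinate and standard Gaussians.

We use the notation
$$m=n/R,\qquad L=\log R,\qquad D_\rho=\mathrm{diag}(\rho^2,I_{d-1}),\qquad D=D_{1/R},\qquad\|v\|_\rho=\|v\|_{D_\rho}.$$
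Positive constants $c,C$, and those implied by $\asymp$, depend only on $K$. For matrices, $\asymp$ refers to the semidefinite order. Throughout, we assume
$$d\ge2,\qquad R\ge C_0,\qquad n\ge C_0Rd,\qquad0\preceq Q\preceq mD,\tag{3}$$
where $C_0=C_0(K)$ is sufficiently large. The last condition allows the flat prior and every prior $N(0,\sigma^2I)$ with $\sigma^2\ge R^2/d$.

## 3. Mathematical Analysis of Parameter Expansion on Logistic Regression

### 3.1 Scaling Property

Each $\beta$ has a natural scale. It is the width of the slab around $\{t=0\}$ in which either the labels or the predictions of $\beta$ are unreliable:
$$\rho(\beta)=\begin{cases}1,&a\le1+|b|,\\ \max\{1/R,\ (1+|b|)/a\},&a>1+|b|.\end{cases}$$
The following bounds hold at all scales simultaneously.

**Proposition 3.1 (Scaling property).** With probability at least $1-e^{-cm}$, the following hold for all $\beta,v\in\mathbb R^d$, with $\rho=\rho(\beta)$ and constants $C_1\ge1$, $\Lambda\ge2$ depending only on $K$.

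(a) $U(\beta)\ge cn\rho(1+\|\beta\|_\rho)$. Also, $U(ae_1)\le C_1n/a$ for $1\le a\le R$.

(b) $H(\beta)\preceq Cn\rho D_\rho$, $\ A(\beta)\preceq Cn\rho\,\mathrm{diag}(1,LI)$, and $\sum_ie^{-|x_i^T\beta|/2}\le Cn\rho$.

(c) $\sum_i|x_i^Tv|\ge cn|v|$ and $\sum_ix_ix_i^T\preceq CnI$.

(d) The level set $S=\{F\le2C_1m\}$ lies in the convex set
$$B=\{R/\Lambda\le a\le\Lambda R,\ \ |b|\le\Lambda a/R\},$$
and $2R/\Lambda\le a\le\Lambda R/2$ on $S$. On $B$,
$$H(\beta)\asymp m\,\mathrm{diag}(R^{-2},I),\qquad A(\beta)\asymp m\,\mathrm{diag}(1,LI).\tag{4}$$

The proof is in Appendix A. All results below hold on this event. By (a) and (c), $\hat\beta$ exists and is unique, and $\pi$ is proper.

By (4), the EM surrogate overestimates the curvature by a factor $R^2$ in one direction and by only $\log R$ in the others. The next lemma shows that sliding $\beta$ along its own ray avoids the bad direction everywhere.

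**Lemma 3.2 (Global deflation).** For every $\beta\in\mathbb R^d$ there are $\alpha\ge0$ and $\beta^\circ\in\mathbb R^d$ such that
$$F(\beta^\circ)\le\tfrac12F(\beta),\qquad\|\alpha\beta-\beta^\circ\|_{A(\beta)}^2\le CL\,F(\beta).$$

The proof is in Appendix B.1. The vector $\alpha\beta-\beta^\circ$ plays the role of the modified residual of Cai et al. (2019).

### 3.2 PX-ECME Converges Linearly from Arbitrary Initial Values

**Theorem 3.3 (Global rate).** For every $\beta_0$, the PX-ECME iterates satisfy $F(\beta_1)\le n$ and
$$F(\beta_{k+1})\le\Big(1-\frac c{\log R}\Big)F(\beta_k),\qquad k\ge1.$$

*Proof.* For $k\ge1$, the point $\beta=\beta_k$ minimizes $U$ on its own span. Hence $U(\beta)\le U(0)\le n$ and $g^T\beta=0$, where $g=g(\beta)$. Take $\alpha,\beta^\circ$ from Lemma 3.2 and put $v=-\eta(\alpha\beta-\beta^\circ)$. Orthogonality and convexity give
$$g^Tv=-\eta\,g^T(\beta-\beta^\circ)\le-\eta F(\beta)/2.$$
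The EM step minimizes the right side of (1), and rescaling does not increase $U$. Therefore $F(\beta_{k+1})\le(1-\eta/2+CL\eta^2)F(\beta)$. Choose $\eta=1/(4CL)$. ∎

Thus $O(\log R\,\log(n/\varepsilon))$ iterations give $F\le\varepsilon$. On $S$, (4) gives $|\beta-\hat\beta|^2\le CR^2F(\beta)/m$. So $O(\log^2R)$ iterations already give $|\beta_k-\hat\beta|\le|\hat\beta|/4$.

### 3.3 Convergence Rate and Acceleration Due to Deflation

The *local rate* of an iteration is the spectral radius of its Jacobian at $\hat\beta$.

**Theorem 3.4 (Separation).**

1. The local rate of EM is $1-\Theta(R^{-2})$, and that of PX-ECME is $1-\Theta(1/\log R)$.
2. The EM iterates from $\beta_0=0$ satisfy $|\beta_k|\le C\sqrt k$. Hence $|\beta_k-\hat\beta|\ge|\hat\beta|/2$ for all $k\le cR^2$.

*Sketch of proof.* With $\hat A=A(\hat\beta)$, EM is governed by $\hat A^{-1}\hat H$ and PX-ECME by $\hat A^{-1}H^*$. The interlacing lemma of Cai et al. (2019) places the smallest nonzero eigenvalue of the second matrix between the two smallest eigenvalues of the first. These have orders $R^{-2}$ and $1/L$. We show that the upper order is attained, because $\hat\beta$ is sufficiently aligned with the slow mode. Part 2 follows by tracking $z^T\beta_k$. The full proof is in Appendix B.2.

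Part 1 shows that the rate in Theorem 3.3 cannot be improved. For Gaussian features and $Q=0$, the sample size in (3) is also optimal up to a constant, since $\hat\beta$ typically does not exist below it.

### 3.4 Acceleration of the Gibbs Sampler

The *mixing time* is the least $k$ such that, from every starting point $\beta\neq0$, the law after $k$ steps is within $1/4$ of $\pi$ in total variation. As usual, $j$ times as many steps give distance at most $2^{-j}$.

**Theorem 3.5 (Mixing times).**

1. The mixing time of PG is at least $cR^2$.
2. If $n\ge C_0Rd\log^2R$, the mixing time of PX-PG is at most $C\log R\,\log n$.

*Sketch of proof.* A PG step changes $a$ by about $\sqrt{R/n}$, while the posterior spread of $a$ is at least of order $\sqrt{R^3/n}$. This gives part 1. For part 2, the identity $g^T\beta=0$ is replaced by $E[g^T\beta]=d$ along each ray. Lemma 3.2 then brings the relative entropy down to $O(dL^2)$ from any start. After that the chain stays in $B$ with high probability, where a transport argument contracts the entropy by a factor $1-c/L$ per step. The full proof is in Appendices B.3 and B.4.

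## 4. Conclusion

For logistic regression with a regular random design, one redundant scale parameter changes the dependence of EM on the signal strength from $R^2$ to $\log R$. The gain holds from every initial value and in every dimension $d\ge2$, and it carries over to posterior sampling. The optimization rates are sharp. For the sampler, we have not shown that $\log R\,\log n$ is optimal or that the factor $\log^2R$ in the sample size is needed. Our assumptions also exclude strongly imbalanced data, for which a location parameter may be needed as well.

## Appendix A. Proof of the Scaling Property

### A.1 Two uniform estimates

**Lemma A.1.** With probability at least $1-Ce^{-cm}$, the following holds. Let $h\in[1/(16K^3R),1/K]$ and let $p,q$ be unit vectors. Let $\epsilon,y_0$ be signs, with $\epsilon=y_0$ unless $h\le1/R$. Then at least $cnh$ indices satisfy
$$\epsilon t_i\in[h/4,h],\qquad y_i=y_0,\qquad\varsigma(p,q)\,p^Tw_i\in[1/K,K],\qquad|q^Tw_i|\in[1/K,K].$$

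*Proof.* The interval $[h/4,h]$ contains a dyadic interval $J=[2^{-j-1},2^{-j}]$. Fix $J$, $\epsilon$ and $y_0$. By (A2) and (A3), $P(\epsilon t\in J)$ lies in $[|J|/K,K|J|]$. So the number $N$ of indices with $\epsilon t_i\in J$ is at least $n|J|/(2K)$, except with probability $e^{-cn|J|}$.

Condition on this index set. Given $x$ with $\epsilon t\in J$, the label equals $y_0$ with probability at least $1/4$, because either $y_0=\mathrm{sign}\,t$ or $R|t|\le1$. Hence each event in the statement has conditional probability at least $1/(4K^2)$.

The conditions on $w$ are a fixed Boolean combination of six half-spaces, so these events form a class of VC dimension at most $Cd$. By the VC inequality (Vershynin, 2018, §8.3) and bounded differences, all their frequencies are within $C\sqrt{d/N}+\sqrt{u/N}$ of their probabilities, except with probability $e^{-u}$. Take $u=cN$. Since $N\ge cm\ge cC_0d$, the deviation is at most $1/(8K^2)$. The failure probabilities sum to at most $Ce^{-cm}$ over $J$, $\epsilon$ and $y_0$. ∎

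**Lemma A.2.** With probability at least $1-Ce^{-cm}$, we have $\sum_ix_ix_i^T\preceq CnI$ and $\sum_iR(y_it_i)_-\le Cm$, and for all $\rho\in[1/R,1]$ and $|p|\le1$,
$$\sum_ie^{-|t_i|/(8\rho)}\le Cn\rho,\qquad\sum_i\Big(|p^Tw_i|-\frac{|t_i|}{4\rho}\Big)_+^2\le Cn\rho,\qquad\sum_i\frac{(p^Tw_i)^2}{1+|t_i|/\rho}\le Cn\rho L.$$

*Proof.* The three displayed sums increase with $\rho$ and are convex in $p$. It therefore suffices to take dyadic $\rho$ and $p=2\bar p$, where $\bar p$ ranges over a $\frac12$-net of the sphere of size at most $5^d$. Indeed, the convex hull of these points contains the unit ball.

Let $Z=\bar p^Tw$, and call the three summands $\xi_1,\xi_2,\xi_3$. Then
$$e^{\xi_1}-1\le2e^{-|t|/(8\rho)},\qquad e^{\xi_2/(8K^2)}-1\le e^{Z^2/K^2}e^{-t^2/(128K^2\rho^2)},\qquad e^{\xi_3/(4K^2)}-1\le\frac{e^{Z^2/K^2}}{1+|t|/\rho}.$$
The second bound holds because $\xi_2>0$ forces $|Z|>|t|/(8\rho)$. The third follows from convexity of the exponential.

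By (A2), the expectations are at most $C\rho$, $C\rho$ and $C\rho L$. For the last one we use (A1) on $\{|t|>1\}$. Chernoff's bound gives each inequality except with probability $e^{-n\rho}$. The union bound applies because $n\rho\ge m\ge C_0d$.

The bound on $\sum_ix_ix_i^T$ follows in the same way from (A1). Finally, $P(yt<0\,|\,t)\le e^{-R|t|}$ and (A2) give $Ee^{R(yt)_-/2}\le1+4K/R$, and Chernoff's bound applies again. ∎

### A.2 Proof of Proposition 3.1

We work on the events of both lemmas. We first show that for all $\rho\in[1/R,1]$, $v=(v_1,v')$ and $\beta$, at least $cn\rho$ indices satisfy
$$c\rho\le t_i\le\rho,\qquad|x_i^Tv|\ge c\|v\|_\rho,\qquad|x_i^T\beta|\le C\|\beta\|_\rho.\tag{5}$$
Apply Lemma A.1 with $\epsilon=1$, $p=b/|b|$ and $q=v'/|v'|$, using any unit vector in place of $0/0$.

- If $\rho|v_1|\ge8K^2|v'|$, take $h=\rho/K$. Then $|v_1t_i|\ge\rho|v_1|/(4K)\ge2|v'^Tw_i|$.
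- Otherwise take $h=\rho/(16K^3)$. Then $|v'^Tw_i|\ge|v'|/K\ge2|v_1t_i|$.

In both cases $|x_i^T\beta|\le\rho|a|+K|b|$, and (5) follows.

**Part (c).** Use (5) with $\rho=1$, and Lemma A.2.

**Part (a).** Let $\rho=\rho(\beta)$. Suppose first that $\rho=1/R$. Use the construction of (5) with $v=\beta$ and $q=p$. The sign of $x_i^T\beta$ is that of $a$ in the first case and $\varsigma$ in the second. Since $h\le1/R$, we may choose $y_0$ to be the opposite sign. This gives $cn\rho$ indices with $y_ix_i^T\beta\le-c\|\beta\|_\rho$.

Suppose next that $\rho>1/R$, so that $\rho a_+\le1+|b|$. Apply Lemma A.1 with $h=\rho/(2K)$, $q=p=b/|b|$ and $\epsilon=y_0=-\varsigma$. On the resulting $cn\rho$ indices,
$$y_ix_i^T\beta\le a|t_i|-\frac{|b|}K\le1-\frac{|b|}{2K}-\frac{\rho a_-}{8K}\le C-c\|\beta\|_\rho.$$
In both cases each of these indices has loss at least $c(1+\|\beta\|_\rho)$, which proves the lower bound.

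For the upper bound, use $\ell(s)\le s_-+e^{-|s|}$, Lemma A.2 with $\rho=1/a$, and $Q\preceq mD$. These give $U(ae_1)\le Cm+Cn/a\le C_1n/a$.

**Part (b).** Since $Q\preceq n\rho D_\rho$, we may ignore $Q$. The case $\rho=1$ follows from (c).

If $\rho<1$, then $\rho a\ge1+|b|$. Put $s_i=x_i^T\beta$, $\tau_i=t_i/\rho$ and $q=b/(\rho a)$. Then $|q|\le1$ and $|s_i|\ge|\tau_i+q^Tw_i|$. For a unit vector $p$, define
$$\zeta_i=\max\{|p^Tw_i|,|q^Tw_i|\},\qquad G_i=e^{-|\tau_i|/8}+(\zeta_i-|\tau_i|/4)_+^2.$$
Lemma A.2, applied to $p$ and to $q$, gives $\sum_iG_i\le Cn\rho$. There are two kinds of indices.

- If $\zeta_i\le|\tau_i|/2$, then $|s_i|\ge|\tau_i|/2$.
- If $\zeta_i>|\tau_i|/2$, then $1+\tau_i^2+\zeta_i^2\le CG_i$.

For both kinds, $e^{-|s_i|/2}\big(1+\tau_i^2+(p^Tw_i)^2\big)\le CG_i$. We also have $\ell''(s)\le e^{-|s|}$, and $(x_i^Tv)^2\le\|v\|_\rho^2(\tau_i^2+(p^Tw_i)^2)$ for $p=v'/|v'|$. Summing over $i$ proves the first and third claims.

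For the second claim, use $\varphi(s)\le1/(1+|s|)$. The same two cases give
$$\varphi(s_i)t_i^2\le2\rho|t_i|+CG_i,\qquad\varphi(s_i)(p^Tw_i)^2\le\frac{2(p^Tw_i)^2}{1+|\tau_i|}+CG_i.$$
By Lemma A.2, the sums are at most $Cn\rho$ and $Cn\rho L$ respectively.

**Part (d).** By (a), $U(\hat\beta)\le C_1m$, so $U\le3C_1m$ on $S$. The lower bound in (a) then gives $\rho\le C/R<1$ and $\|\beta\|_\rho\le C$. Hence $0<a\le CR$ and $(1+|b|)/a\le C/R$. This proves the claims about $S$ for a suitable $\Lambda$.

On $B$ we have $\rho(\beta)\le2\Lambda/R$, so (b) gives the upper bounds in (4). Also $\|\beta\|_\rho\le CR\rho$ on $B$ for every $\rho\in[1/R,1]$. At $\rho=1/R$, the indices in (5) have $\ell''(x_i^T\beta)\ge c$, so $H\succeq cmD$.

For general $\rho$, these indices have $\varphi(x_i^T\beta)\ge c/(R\rho)$. Together they contribute at least $cm\|v\|_\rho^2$ to $v^TAv$. Sum over the dyadic $\rho\in[1/R,1]$, of which there are at least $L$. Each index is counted at most $C$ times, because $c\rho\le t_i\le\rho$. We obtain $v^TAv\ge cm(v_1^2+L|v'|^2)$. ∎

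## Appendix B. Proofs of the Theorems

On $B$ we use the direction coordinate $\theta(\beta)=b/a$. In the coordinates $(a,\theta)$, the set $B$ is the product of $\mathcal I=[R/\Lambda,\Lambda R]$ and the ball $|\theta|\le\Lambda/R$. The identity $\theta-\theta'=\big(b-b'-(a-a')\theta'\big)/a$ and (4) give, for $\beta,\beta'\in B$,
$$R\,|\theta(\beta)-\theta(\beta')|\le C\|\beta-\beta'\|_D,\qquad F(\beta)\ge cm\|\beta-\hat\beta\|_D^2.\tag{6}$$

### B.1 Proof of Lemma 3.2

If $\beta\in S$, take $\beta^\circ=\hat\beta=(\hat a,\hat b)$ and $\alpha=\hat a/a$. Then $\alpha\beta-\beta^\circ=\big(0,\hat a(\theta(\beta)-\theta(\hat\beta))\big)$. By (4) and (6), its squared $A(\beta)$-norm is at most $CmL\|\beta-\hat\beta\|_D^2\le CLF(\beta)$.

If $\beta\notin S$, take $\beta^\circ=a^\circ e_1$, where $a^\circ=\max\{1,2C_1n/F(\beta)\}\le R$. Proposition 3.1(a) gives
$$F(\beta^\circ)\le U(\beta^\circ)\le F(\beta)/2,\qquad cn\rho\le U(\beta)\le2F(\beta).$$
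In particular $a^\circ\le C/\rho$.

If $\rho=1$, take $\alpha=0$. If $\rho<1$, take $\alpha=a^\circ/a$, so that $|\alpha\beta-\beta^\circ|=a^\circ|b|/a\le a^\circ\rho$. In both cases $|\alpha\beta-\beta^\circ|\le C$. By Proposition 3.1(b), the squared $A(\beta)$-norm is at most $Cn\rho L\le CLF(\beta)$. ∎

### B.2 Proof of Theorem 3.4

**Part 1.** The Jacobian of EM at $\hat\beta$ is $I-\hat A^{-1}\hat H$. The eigenvalues of $\hat A^{-1}\hat H$ lie in $(0,1]$, and by (4) the smallest is of order $R^{-2}$. This gives the local rate of EM.

The rescaling factor solves $\beta^Tg(r\beta)=0$. By implicit differentiation, the rescaling map has Jacobian
$$\Pi=I-\frac{\hat\beta\hat\beta^T\hat H}{\hat\beta^T\hat H\hat\beta}$$
at $\hat\beta$. The Jacobian $\Pi(I-\hat A^{-1}\hat H)$ of PX-ECME has the same eigenvalues as $(I-\hat A^{-1}\hat H)\Pi=\Pi-\hat A^{-1}H^*$. This matrix annihilates $\hat\beta$ and acts as $I-\hat A^{-1}H^*$ on $\mathbb R^d/\mathbb R\hat\beta$. Since $0\preceq H^*\preceq\hat A$, the local rate is $1-\lambda^*$, where $\lambda^*$ is the second smallest eigenvalue of $\hat A^{-1}H^*$.

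By (4), $H^*\preceq\hat H\preceq(C/L)\hat A$, so $\lambda^*\le C/L$. Conversely, let $v=(0,v')$. Using $\hat a\ge cR$ and $|\hat b|\le C$,
$$v^TH^*v=\min_s\|v-s\hat\beta\|_{\hat H}^2\ge cm\min_s\big(s^2+|v'-s\hat b|^2\big)\ge cm|v'|^2\ge\frac cL\,v^T\hat Av.$$
These vectors form a subspace of dimension $d-1$, so the max–min principle gives $\lambda^*\ge c/L$.

**Part 2.** For all real $s$,
$$-s\ell'(s)=\frac s{1+e^s}\le2e^{-|s|/2}-\tfrac12\ell(s).$$
Combining this with Proposition 3.1(a,b) and $\|\beta\|_\rho\ge\rho|\beta|$ gives
$$-g(\beta)^T\beta\le n\rho\,(C-c\rho|\beta|)\le Cn\min\{1,1/|\beta|\}.\tag{7}$$

Let $N_j=z^T\beta_j/n$. We have $z^T\beta=\frac12\sum_i|x_i^T\beta|-\sum_i(y_ix_i^T\beta)_-$, and the last sum is at most $U(\beta)$. Since $U(\beta_j)\le U(0)\le n$, Proposition 3.1(c) gives
$$c|\beta_j|-1\le N_j\le C|\beta_j|.$$
Evaluate $A$ and $g$ at $\beta_j$. From $z=A\beta_j-g$ and (1),
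$$n(N_{j+1}-N_j)=-g^T\beta_j+g^TA^{-1}g\le-g^T\beta_j+2\big(U(\beta_j)-U(\beta_{j+1})\big).$$
The last terms sum to at most $2n$.

Fix $k\ge1$, and consider the last $j\le k$ with $N_j\le\sqrt k$. By (7), the term $-g^T\beta/n$ is at most $C$ at step $j$ and at most $C/\sqrt k$ at each later step up to $k$. Thus $N_k\le C\sqrt k$, and so $|\beta_k|\le C\sqrt k$. The final claim follows from $|\hat\beta|\ge R/\Lambda$. ∎

### B.3 The lower bound in Theorem 3.5

By convexity, $F(\hat\beta+\gamma(\beta-\hat\beta))\le\gamma F(\beta)$ for $0<\gamma<1$. A change of variables gives
$$E_\pi e^{(1-\gamma)F}\le\gamma^{-d}.\tag{8}$$
Taking $\gamma=1/2$ shows that $E_\pi F\le2d$ and $\pi(S^c)\le e^{-m/2}$. Proposition 3.1(a) gives $|\beta|\le CR\,U(\beta)/m$, so $E_\pi|\beta|\le CR$.

**The steps are short.** Let $s=x_i^T\beta$. Then $E[e^{-u\omega_i}|\beta]=\cosh(s/2)/\cosh(\frac12\sqrt{s^2+2u})$. Integrating over $u>0$ gives
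$$E[\omega_i^{-1}|\beta]\le\int_{|s|/2}^\infty8r\,e^{|s|/2-r}\,dr=8+4|s|.$$
By Cauchy–Schwarz, $(\sum_i|x_i^Tv|)^2\le v^TA_\omega v\sum_i\omega_i^{-1}$. With Proposition 3.1(c), this yields
$$E_\pi\mathrm{Var}(a|\omega)=E_\pi(A_\omega^{-1})_{11}\le\frac C{n^2}E_\pi\sum_i\omega_i^{-1}\le\frac{CR}n.$$
The PG operator $P$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$, so $I-P^k\preceq k(I-P)$. The stationary chain therefore satisfies
$$E(a_k-a_0)^2\le2k\,E_\pi\mathrm{Var}(a|\omega)\le CkR/n.\tag{9}$$

**The posterior is wide.** On the ray $\{(a,a\theta):a>0\}$, the conditional density of $a$ is proportional to $e^{-V_\theta(a)}$, where
$$V_\theta(a)=U(a,a\theta)-(d-1)\log a.$$
For $|\theta|\le\Lambda/R$ and $a\in\mathcal I$, (4) and $d\le m$ give
$$V_\theta''(a)\asymp m/R^2.\tag{10}$$
If $(a,a\theta)\in S$ and $0\le h\le R/(\Lambda\sqrt m)$, then $a\pm h\in\mathcal I$, and (10) gives
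$$e^{-V_\theta(a+h)}+e^{-V_\theta(a-h)}\ge c\,e^{-V_\theta(a)}.$$
Integrating over $h$ bounds the conditional density at $a$ by $C\sqrt m/R$. Hence, for $\delta=cR/\sqrt m$ with $c$ small, every interval of length $2\delta$ contains $a$ with posterior probability at most $1/4$.

Let $k$ be the mixing time. Then $P(|a_k-a_0|\le\delta)\le1/2$ for the stationary chain. By (9), $\delta^2/2\le CkR/n$, so $k\ge cR^2$. ∎

### B.4 The upper bound in Theorem 3.5

We use two standard facts (McCann, 1997; Villani, 2003, Chapters 5 and 9). Let $\nu\propto e^{-V}$ be a probability measure on a convex set, where $V$ is $\lambda$-strongly convex in a Euclidean norm $\|\cdot\|$. Let $\mu$ be a probability measure with $\mathrm{KL}(\mu\|\nu)<\infty$.

- *Displacement convexity.* There is a coupling $(X,X')$ of $(\mu,\nu)$ such that, for $\eta\in[0,1]$, the law $\mu_\eta$ of $(1-\eta)X+\eta X'$ satisfies
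$$\mathrm{KL}(\mu_\eta\|\nu)\le(1-\eta)\mathrm{KL}(\mu\|\nu)-\tfrac\lambda2\eta(1-\eta)E\|X-X'\|^2.$$
- *Log-Sobolev inequality.* On an interval, $\mathrm{KL}(\mu\|\nu)\le\frac1{2\lambda}E_\mu\big|(\log\frac{d\mu}{d\nu})'\big|^2$ when the density is smooth and positive.

We also need the following form of the variational argument of Ascolani et al. (2024).

**Lemma B.1.** Let $\nu$ be a joint law of $(Y,\omega)$. Let $(Y_0,Y_1)$ be any random pair, and given this pair draw $\omega_0\sim\nu(\cdot|Y_0)$. Then
$$\mathrm{KL}(\mathrm{law}\,\omega_0\|\nu_\omega)\le\mathrm{KL}(\mathrm{law}\,Y_1\|\nu_Y)+E\,\mathrm{KL}\big(\nu(\cdot|Y_0)\|\nu(\cdot|Y_1)\big).$$

*Proof.* The left side is at most $\mathrm{KL}(\mathrm{law}(Y_1,\omega_0)\|\nu)$. Apply the chain rule, and then convexity of KL in its first argument. ∎

By data processing, the same bound holds for the relative entropy of the next $\beta$, which is drawn given $\omega_0$.

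**Step 1: one PG step.** Fix $\beta$ and $v$. Apply Lemma B.1 to $\pi(\beta,\omega)$ with $Y_0=\beta$ and $Y_1\sim N(\beta+v,I/n)$. By (1),
$$\mathrm{KL}(\delta_\beta P\|\pi)\le F(\beta)+g(\beta)^Tv+\tfrac12\|v\|_{A(\beta)}^2+\frac{\mathrm{tr}A(\beta)}{2n}+\frac d2\log\frac n{2\pi e}+\log\int e^{-F}.$$
Here $\mathrm{tr}A(\beta)\le Cnd$. Also, $\pi(B)\ge1/2$ and (6) give $\int e^{-F}\le2(CR^3/n)^{d/2}$. Therefore
$$\mathrm{KL}(\delta_\beta P\|\pi)\le F(\beta)+g(\beta)^Tv+\tfrac12\|v\|_{A(\beta)}^2+CdL.\tag{11}$$

**Step 2: averaging along a ray.** Fix $\beta_0\ne0$. Let $\beta=r\beta_0$ be the rescaled point, and put $\bar F(\beta_0)=EF(\beta)$. Integration by parts against $r^{d-1}e^{-U(r\beta_0)}$ gives
$$E[g(\beta)^T\beta]=d,\qquad E[g(\beta)^T\beta_0]=(d-1)E[1/r]\ge0.\tag{12}$$
Since $U(\beta)\le U(0)+g(\beta)^T\beta$, it follows that $\bar F\le n+d$.

Let $\bar\beta=\bar r\beta_0$, with $\bar r\ge0$, minimize $U$ on the closed ray. Then $F(\bar\beta)\le\bar F$. As functions of $|s|$, $\varphi(s)$ decreases and $|s|\varphi(s)$ increases. Hence $A(\beta)\preceq\max\{1,\bar r/r\}A(\bar\beta)$.

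If $\bar r>0$, the density of $r$ on $(0,\bar r]$ is $r^{d-1}$ times a nondecreasing function, so $E[\bar r/r\mid r\le\bar r]\le d/(d-1)\le2$. In all cases, then, $EA(\beta)\preceq2A(\bar\beta)$.

Apply Lemma 3.2 at $\bar\beta$ and put $v=-\eta(\alpha\bar\beta-\beta^\circ)$, which does not depend on $r$. By (12) and convexity,
$$E[g(\beta)^Tv]\le\eta d-\eta E[g(\beta)^T(\beta-\beta^\circ)]\le\eta d-\eta\bar F/2,\qquad E\|v\|_{A(\beta)}^2\le CL\eta^2\bar F.$$
Choose $\eta=c/L$ and average (11) over $r$. Writing $P_+$ for the PX-PG kernel, we get, for some $\gamma\asymp1/L$ with $\gamma<1/2$,
$$\mathrm{KL}(\delta_{\beta_0}P_+\|\pi)\le(1-2\gamma)\bar F(\beta_0)+CdL.\tag{13}$$

Let $\nu_k$ be the law after $k$ steps from any starting point. Rescaling preserves $\pi$, so it does not increase relative entropy. Apply the Donsker–Varadhan inequality to the rescaled law and use (8):
$$(1-\gamma)E_{\nu_k}\bar F\le\mathrm{KL}(\nu_k\|\pi)+d\log(1/\gamma).$$
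Together with (13) and convexity of KL, this gives
$$\mathrm{KL}(\nu_{k+1}\|\pi)\le(1-\gamma)\mathrm{KL}(\nu_k\|\pi)+CdL,\qquad\mathrm{KL}(\nu_1\|\pi)\le Cn.$$
So after $k_1=\lceil CL\log n\rceil$ steps,
$$\mathrm{KL}(\nu_{k_1}\|\pi)\le CdL^2.\tag{14}$$

**Step 3: contraction on $B$.** Let $\pi^B$ be $\pi(\beta,\omega)$ conditioned on $\beta\in B$. Let $P_B$ be PX-PG with both of its draws of $\beta$ conditioned to lie in $B$. Thus $P_B$ draws $\omega\sim\pi^B(\cdot|\theta)$ and then $\beta\sim\pi^B(\cdot|\omega)$. We claim that for $|\theta_0|,|\theta_1|\le\Lambda/R$,
$$\mathrm{KL}\big(\pi^B(\omega|\theta_0)\,\|\,\pi^B(\omega|\theta_1)\big)\le CmLR^2|\theta_0-\theta_1|^2.\tag{15}$$
It suffices to prove this bound for the conditional laws of $(a,\omega)$, which we do by the chain rule.

Both laws of $a$ are supported on the same interval $\mathcal I$. The derivative of $V_\theta'(a)$ in $\theta$ along a unit vector $p$ is
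$$(0,p)^Tg(\beta)+\beta^TH(\beta)(0,p),\qquad\beta=(a,a\theta).$$
Both terms are at most $Cm$ in absolute value, because $g(\hat\beta)=0$, $H\preceq CmD$ on $B$, and $B$ is bounded in $\|\cdot\|_D$. By (10) and the log-Sobolev inequality, the laws of $a$ contribute at most $C(R^2/m)\,m^2|\theta_0-\theta_1|^2$.

Given $a$, identity (1) and convexity of $U$ bound the contribution of $\omega$ by $\frac12\|(0,a(\theta_1-\theta_0))\|^2_{A(a,a\theta_0)}$. By (4), this is at most $CmLR^2|\theta_0-\theta_1|^2$. This proves (15).

Now let $\mu$ be a law on $B$ with finite relative entropy. The function $U$ is $cm$-strongly convex on $B$ in $\|\cdot\|_D$. Take the displacement coupling $(X,X')$ of $\mu$ and the $\beta$-marginal of $\pi^B$. Apply Lemma B.1 to $\pi^B(\theta,\omega)$ with
$$Y_0=\theta(X),\qquad Y_1=\theta\big((1-\eta)X+\eta X'\big).$$
By data processing, (6) and (15),
$$\mathrm{KL}(\mu P_B\|\pi^B)\le(1-\eta)\mathrm{KL}(\mu\|\pi^B)+m\big(CL\eta^2-c\eta(1-\eta)\big)E\|X-X'\|_D^2.$$
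When $\eta$ is a small enough multiple of $1/L$, the last term is nonpositive. Hence
$$\mathrm{KL}(\mu P_B\|\pi^B)\le(1-c/L)\,\mathrm{KL}(\mu\|\pi^B).\tag{16}$$

**Step 4: removing the restriction.** Let $f=d\nu_{k_1}/d\pi$. By (14), $E_{\nu_{k_1}}(\log f)_+\le CdL^2+1$. So $\nu_{k_1}(f>M)\le1/16$ for some $M=e^{CdL^2}$. Since $m\ge C_0dL^2$, we also have
$$\nu_{k_1}(\{f\le M\}\cap B^c)\le Me^{-m/2}\le1/16.$$
Let $\mu$ be $\nu_{k_1}$ conditioned on $\{f\le M\}\cap B$. It is within $1/8$ of $\nu_{k_1}$ in total variation. It also satisfies $\mu\le2M\pi$ and $\mathrm{KL}(\mu\|\pi^B)\le\log(2M)$.

Run $P_+$ and $P_B$ from $\mu$, coupled so that they agree until a draw of $P_+$ leaves $B$. Both the rescaling and the PG step preserve $\pi$, so every draw of $\beta$ in the unrestricted chain has law at most $2M\pi$. The chains therefore agree for $k$ steps except with probability $4kMe^{-m/2}$. By (16) and Pinsker's inequality,
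$$\|\nu_{k_1+k}-\pi\|_{\mathrm{TV}}\le\frac18+(4kM+1)e^{-m/2}+\sqrt{\tfrac12(1-c/L)^k\log(2M)}.$$

Take $k=\lceil CL\log(dL)\rceil$, so that the last term is at most $1/16$. The middle term is at most $1/16$ when $m\ge C_0dL^2$ and $C_0$ is large. Finally, $k_1+k\le CL\log n$, and neither number depends on the starting point. ∎
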